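\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\X}{\mathrm X}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Loss}{\mathit{Loss}}

\title{A short convergence proof for the neural network approach\\
to the linear transport equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu and Mu showed that neural networks can drive the residual loss of the
linear transport equation to zero, and that a vanishing loss forces convergence
to the exact solution. We give a short proof of both statements, for every
non-polynomial $C^1$ activation, that invokes no universal approximation
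theorem. It consists of one integration along characteristics, one orthogonality
identity and one application of the divergence theorem. We also prove the
specular reflection case, which they stated without proof.
\end{abstract}

\section{Introduction}

A physics-informed neural network solves a differential equation by minimizing
the squared residuals of the equation and of its initial and boundary conditions.
Chen, Liu and Mu \cite{CLM} applied this deep neural network (DNN) method to the
linear transport equation. For a solution that is $C^1$ in time and space, their
main result says that 1) the total loss tends to zero along some sequence of
networks; 2) networks whose loss tends to zero converge to the solution in
$L^\infty_tL^2_{x,\Omega}$.

The second statement is an energy estimate. Such estimates were obtained earlier
by Hwang, Jang, Jo and Lee \cite{HJJL} for the kinetic Fokker--Planck equation
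and by Mishra and Molinaro \cite{MM} for radiative transfer. Most of the work lies
in the first statement, which \cite{CLM,HJJL} deduce from a quoted theorem:
networks approximate a function and its derivatives simultaneously \cite{Li}.
Other analyses take the approximation property as a hypothesis \cite{PR,SZK}.
The standard proof of the quoted theorem \cite[Theorem 4.1]{Pinkus} uses the
density of polynomials in $C^1$, a decomposition into ridge functions, and the
univariate density theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}. That
theorem in turn builds networks from Riemann sums and difference quotients.
Shorter arguments are known for analytic activations \cite{Lyu,PW}, but
\cite{CLM} allows any non-polynomial activation of class $C^1$.

Two observations make this chain unnecessary. First, the loss involves only the
derivative $\partial_t+\Omega\cdot\nabla_x$, and integration along
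characteristics inverts this operator within the polynomials. The ordinary
Weierstrass theorem for continuous functions is therefore enough. Second, the
loss is a squared distance in a Hilbert space. We can thus examine a vector
orthogonal to all network residuals, and we never have to construct a network or
estimate its error. No ridge decomposition, univariate theorem, Riemann sum or
difference quotient remains, and the three loss terms are handled together.

The tools have known sources. Duality proofs of density for networks go back to
Cybenko \cite{Cybenko} and Hornik \cite{Hornik91,Hornik93}. Smoothing the
activation and differentiating in the weights is the device of \cite{LLPS}, which
we apply to a scalar identity in all variables at once. Our proof of the second
statement is the classical energy method, with the usual exponential weight in
place of Gr\"onwall's lemma, and we claim no new idea for it. The simplification
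is in the first statement.

Sections \ref{sec:eq} and \ref{sec:nn} fix the equation, the networks and the
loss. Section \ref{sec:main} contains the two theorems and their proofs, and
Section \ref{sec:con} concludes.

\section{The transport equation}\label{sec:eq}

Let $\X\subset\R^3$ be a bounded Lipschitz domain with outward unit normal $n$,
and let $T>0$. We write
\[
z=(t,x,\Omega)\in\R^7,\qquad K=[0,T]\times\overline\X\times\Sp,\qquad
D=\partial_t+\Omega\cdot\nabla_x .
\]
Let $\gamma=\partial\X\times\Sp$, and let $\gamma_\pm$ be the part of $\gamma$
where $\pm\,\Omega\cdot n>0$. With the particle speed scaled to one, the problem is
\begin{equation}\label{eq:lte}
D\psi-\Lo\psi=\mathcal Q\ \text{ in }K,\qquad
\psi|_{t=0}=\psi_0,\qquad \psi=h\ \text{ on }[0,T]\times\gamma_- .
\end{equation}
Here $\Lo=\sigma_s\mathcal S-\sigma_t$, where $\mathcal S$ is the scattering
operator and $\sigma_s,\sigma_t$ are the cross-sections. As in \cite{CLM}, we use
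only that $\Lo$ is a bounded linear operator on $L^2(\X\times\Sp)$. We denote the
norm of this space by $\|\cdot\|$ and the operator norm of $\Lo$ by $\ell$.

We call a function $f$ on $K$ \emph{regular} if $f$, $\partial_tf$ and
$\nabla_xf$ are continuous up to the boundary. This is the smoothness assumption
of \cite{CLM}. No derivative in $\Omega$ is required.

\section{The neural network approach}\label{sec:nn}

Fix an activation $\bar\sigma\in C^1(\R)$ that is not a polynomial. The networks
with one hidden layer,
\[
f(z)=c_0+\sum_{i=1}^m c_i\,\bar\sigma(w_i\cdot z+b_i),\qquad
m\in\mathbb N,\quad w_i\in\R^7,\quad b_i,c_i\in\R,
\]
form a linear space $\mathcal N$ of regular functions. Deeper networks are also
regular. They are treated in Remark \ref{rem:deep}.

\subsection{Definition of loss functions}

For regular $f$, the total loss of \cite{CLM} is
\[
\Loss_{\rm Total}(f)=
\underbrace{\int_K|Df-\Lo f-\mathcal Q|^2}_{\Loss_{\rm GE}}
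+\underbrace{\|f(0)-\psi_0\|^2}_{\Loss_{\rm IC}}
+\underbrace{\int_0^T\!\!\int_{\gamma_-}|f-h|^2}_{\Loss_{\rm BC}},
\]
with the usual volume and surface measures. Define a Hilbert space $H$ and a
linear map $A$ into it by
\[
H=L^2(K)\times L^2(\X\times\Sp)\times L^2([0,T]\times\gamma_-),\qquad
Af=\big(Df-\Lo f,\ f|_{t=0},\ f|_{\gamma_-}\big).
\]
If $\psi$ is a regular solution of \eqref{eq:lte}, then
\begin{equation}\label{eq:dist}
\Loss_{\rm Total}(f)=\|Af-A\psi\|_H^2 .
\end{equation}

\section{Main results of the analysis}\label{sec:main}

We first record a fact about polynomials. We then show that the loss can be made
small, and finally that it controls the error.

\subsection{Preliminaries}

The only approximation theorem we quote is that of Weierstrass: a continuous
function on a compact subset of $\R^d$ is a uniform limit of polynomials.

\begin{lemma}\label{lem:poly}
If $\psi$ is regular, there are polynomials $P_j(z)$ such that $P_j\to\psi$ and
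$DP_j\to D\psi$ uniformly on $K$.
\end{lemma}

\begin{proof}
Suppose first that $\psi$ extends to $\R^4\times\Sp$ with the same regularity.
Let $B$ be a closed ball containing all points within distance $T$ of
$\overline\X$. Choose polynomials $F_0(x,\Omega)$ and $F_1(t,x,\Omega)$ within
$\varepsilon$ of $\psi(0,x,\Omega)$ and $D\psi$, respectively, on
$[0,T]\times B\times\Sp$. Then
\[
P(t,x,\Omega)=F_0(x-t\Omega,\Omega)+\int_0^tF_1\big(s,x-(t-s)\Omega,\Omega\big)\,ds
\]
is a polynomial, and $DP=F_1$. The same formula with $\psi(0,\cdot)$ and $D\psi$
in place of $F_0$ and $F_1$ gives $\psi$. Hence $|P-\psi|\le(1+T)\varepsilon$ and
$|DP-D\psi|\le\varepsilon$ on $K$.

In \cite{HJJL,Li}, extendability is part of the definition of $C^1$ on a compact
set. If it is not assumed, the standard inward shift reduces the lemma to the
case above. Since $U=(0,T)\times\X$ is Lipschitz, $\overline U$ is covered by
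finitely many open sets $O_i$ with vectors $e_i$ such that
$(\overline U\cap O_i)+\delta e_i\subset U$ for $0<\delta<1$. Take
$\chi_i\in C_c^\infty(O_i)$ with $\sum_i\chi_i=1$ near $\overline U$, and set
$\psi^\delta=\sum_i\chi_i(t,x)\,\psi((t,x)+\delta e_i,\Omega)$. This function is
regular for $(t,x)$ in a neighborhood of $\overline U$, so a cutoff extends it.
By uniform continuity and $\sum_iD\chi_i=0$, we have $\psi^\delta\to\psi$ and
$D\psi^\delta\to D\psi$ uniformly on $K$ as $\delta\to0$.
\end{proof}

\subsection{Convergence of the loss function}

\begin{theorem}\label{thm:loss}
If \eqref{eq:lte} has a regular solution $\psi$, there are networks
$\psi_j\in\mathcal N$ with $\Loss_{\rm Total}(\psi_j)\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:dist}, we must show that $A\psi$ lies in the closure of the subspace
$A\mathcal N$ of $H$. Equivalently, every $y=(p,q,r)\in H$ orthogonal to
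$A\mathcal N$ must be orthogonal to $A\psi$. Fix such a $y$. For regular $f$, put
\begin{equation}\label{eq:Lambda}
\Lambda[f]=\langle Af,y\rangle_H=\int_Kp\,Df+\int_Kf\,d\mu ,
\end{equation}
where the finite signed measure $\mu$ collects the densities $-\Lo^*p$ on $K$,
$q$ on $\{t=0\}$ and $r$ on $[0,T]\times\gamma_-$.

For $\varphi\in C_c^\infty(\R)$, the function
\[
G(s)=\int_\R\bar\sigma(s+b)\varphi(b)\,db=\int_\R\bar\sigma(b)\varphi(b-s)\,db
\]
is smooth. Since $\Lambda$ vanishes on $\mathcal N$, Fubini's theorem in
\eqref{eq:Lambda} gives
\[
\Lambda[G(w\cdot z)]=\int_\R\Lambda[\bar\sigma(w\cdot z+b)]\,\varphi(b)\,db=0
\qquad\text{for all }w\in\R^7 .
\]
Let $\alpha$ be a multi-index and $k=|\alpha|$. As $G$ is smooth and $K$ is
compact, we may apply $\partial_w^\alpha$ under the integrals in
\eqref{eq:Lambda}. At $w=0$ we obtain
\begin{equation}\label{eq:key}
0=G^{(k)}(0)\,\Lambda[z^\alpha]
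 =(-1)^k\Big(\int_\R\bar\sigma\,\varphi^{(k)}\Big)\,\Lambda[z^\alpha].
\end{equation}
The integral in \eqref{eq:key} is nonzero for some $\varphi$, depending on $k$.
Otherwise the $k$-th distributional derivative of $\bar\sigma$ would vanish, and
$\bar\sigma$ would be a polynomial. Thus $\Lambda$ vanishes on every monomial.
With the polynomials of Lemma \ref{lem:poly}, formula \eqref{eq:Lambda} gives
$\Lambda[\psi]=\lim_j\Lambda[P_j]=0$.
\end{proof}

\begin{remark}\label{rem:deep}
The theorem holds for any prescribed number of hidden layers. Choose $a$ with
$\bar\sigma'(a)\ne0$, and let
$\iota_\delta(s)=\big(\bar\sigma(a+\delta s)-\bar\sigma(a)\big)/
\big(\delta\bar\sigma'(a)\big)$.
If $f$ is a network, then $\iota_\delta\circ f$ is a network with one more hidden
layer. As $\delta\to0$, we have $\iota_\delta(s)\to s$ and $\iota_\delta'(s)\to1$
uniformly on bounded sets, so $A(\iota_\delta\circ f)\to Af$ in $H$.
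\end{remark}

\begin{remark}
The particular sequence constructed in \cite{CLM} also converges uniformly, and
the same proof yields this. Replace $A$ by the map
$f\mapsto(f,Df)\in C(K)\times C(K)$. By the Riesz representation theorem, a
continuous functional on this space gives \eqref{eq:Lambda} with a finite signed
measure in place of the density $p$. If it vanishes on $\mathcal N$, the argument
above shows that it vanishes at $\psi$. The Hahn--Banach theorem then provides
$\psi_j\in\mathcal N$ with $\psi_j\to\psi$ and $D\psi_j\to D\psi$ uniformly on $K$.
\end{remark}

\subsection{Convergence of the DNN solution}

\begin{theorem}\label{thm:sol}
Let $\psi$ be a regular solution of \eqref{eq:lte}, and let $\lambda=1+2\ell$.
Every regular $f$ satisfies
\begin{equation}\label{eq:stab}
\|f(\tau)-\psi(\tau)\|^2\le e^{\lambda\tau}\,\Loss_{\rm Total}(f),
\qquad 0\le\tau\le T .
\end{equation}
In particular, any sequence of networks with $\Loss_{\rm Total}(\psi_j)\to0$
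converges to $\psi$ in $L^\infty([0,T];L^2(\X\times\Sp))$.
\end{theorem}

\begin{proof}
Put $u=f-\psi$ and $d=Du-\Lo u$, so that $\int_Kd^2=\Loss_{\rm GE}$. Then
\[
D(e^{-\lambda t}u^2)=e^{-\lambda t}\big(2ud+2u\Lo u-\lambda u^2\big).
\]
At each time, the integral of the bracket over $\X\times\Sp$ is at most
$\|d\|^2+(1+2\ell-\lambda)\|u\|^2=\|d\|^2$. Integrating over
$(0,\tau)\times\X\times\Sp$ and using the divergence theorem, we get
\[
e^{-\lambda\tau}\|u(\tau)\|^2-\|u(0)\|^2
+\int_0^\tau\!\!\int_\gamma e^{-\lambda t}u^2\,\Omega\cdot n\ \le\ \Loss_{\rm GE}.
\]
Here $\|u(0)\|^2=\Loss_{\rm IC}$, and the boundary integral is at least
$-\Loss_{\rm BC}$. This is \eqref{eq:stab}.
\end{proof}

This completes the proof of the main result of \cite{CLM}. That paper also
asserts the result for a reflecting boundary and omits the proof. The boundary
integral then involves outgoing values that the loss does not control directly,
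so we supply an argument.

\begin{remark}[Specular reflection]
Let $\mathcal R\Omega=\Omega-2(\Omega\cdot n)n$. Replace the inflow condition by
$\psi(t,x,\Omega)=\psi(t,x,\mathcal R\Omega)$ on $[0,T]\times\gamma$, and replace
$\Loss_{\rm BC}$ by
\[
\widetilde{\Loss}_{\rm BC}
=\int_0^T\!\!\int_\gamma|f(t,x,\Omega)-f(t,x,\mathcal R\Omega)|^2 .
\]
With the corresponding third components of $H$ and $A$, the proof of Theorem
\ref{thm:loss} applies as written, since only the measure $\mu$ changes.

For Theorem \ref{thm:sol} we use a multiplier of the kind familiar from kinetic
trace estimates \cite{Mischler}. A bounded Lipschitz domain admits a field
$\nu\in C^\infty(\overline\X;\R^3)$ and a constant $\kappa>0$ with
$\nu\cdot n\ge\kappa$ almost everywhere on $\partial\X$
\cite[Lemma 1.5.1.9]{Grisvard}. Rescale so that $|\nu|\le1$, and set
\[
\eta=2+\Omega\cdot\nu(x)\in[1,3],\qquad \lambda=9+6\ell+\max_K|D\eta| .
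\]
With $u$ and $d$ as before,
\[
D(e^{-\lambda t}\eta u^2)
=e^{-\lambda t}\big(2\eta ud+2\eta u\Lo u+(D\eta-\lambda\eta)u^2\big),
\]
and the integral of the bracket over $\X\times\Sp$ is again at most $\|d\|^2$.

For $(x,\Omega)\in\gamma_+$, let the subscripts $+$ and $-$ denote values at
$\Omega$ and $\mathcal R\Omega$. Since $\mathcal R$ is an isometry of $\Sp$ that
reverses the sign of $\Omega\cdot n$,
\[
\int_\gamma\eta u^2\,\Omega\cdot n
=\int_{\gamma_+}(\eta_+u_+^2-\eta_-u_-^2)\,\Omega\cdot n .
\]
Now $\eta_+-\eta_-=2(\nu\cdot n)(\Omega\cdot n)$, and
\[
(\eta_+-\eta_-)(\eta_+u_+^2-\eta_-u_-^2)
=(\eta_+u_+-\eta_-u_-)^2-\eta_+\eta_-(u_+-u_-)^2\ge-9(u_+-u_-)^2 .
\]
The integrand on $\gamma_+$ is therefore at least $-\frac9{2\kappa}(u_+-u_-)^2$.
Since $u_+-u_-=f_+-f_-$, the divergence theorem gives
\[
e^{-\lambda\tau}\|f(\tau)-\psi(\tau)\|^2
\le\Loss_{\rm GE}+3\,\Loss_{\rm IC}+\frac9{2\kappa}\,\widetilde{\Loss}_{\rm BC},
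\qquad 0\le\tau\le T .
\]
So here too, every sequence of networks with vanishing loss converges to $\psi$.
\end{remark}

\section{Conclusions and future work}\label{sec:con}

We have proved both parts of the result of \cite{CLM}: 1) the loss can be driven
to zero, by Lemma \ref{lem:poly} and identity \eqref{eq:key}; 2) the loss bounds
the error, by \eqref{eq:stab}. As in \cite{CLM}, the theorems concern the loss
defined by exact integrals and a regular solution. They do not bound the number
of neurons, the quadrature error or the training error. The orthogonality
argument is not constructive, and it would be of interest to find a quantitative
version that is equally short.

\end{document}
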